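\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\FF{\mathbb{F}}
\def\EE{\mathbb{E}}
\def\sH{\mathsf{H}}
\def\sI{\mathsf{I}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ker}{Ker}

\begin{document}

\title{Robust Secrecy Capacity Region of Multiple Multicast Linear Networks with Unknown Crosstalk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When several senders share a linear network, crosstalk both disturbs a receiver and shows it the messages of others. Hayashi and Cai treated crosstalk as an attack and obtained the secure rate $m_0-m_1-m_2$ per sender, where $m_0$, $m_1$ and $m_2$ are the ranks of the direct channel, the incoming crosstalk and the outgoing leakage. We study how far this rate can be improved when, as in their model, only ranks and dimensions are known, the senders follow the code, and the receivers do not collude. We assume $0<m_1<m_0$ and $m_2>0$. We give a perfectly secret code in which each sender jams its own receivers. When decoding must withstand every input-independent noise of rank $m_1$, this code attains the whole capacity region. Without that requirement, the total gain of any other code is at most the square of the largest $m_1$, however many senders there are. For more than $4m_1^2$ identical senders with $m_2\le m_1$ and $m_4$ outputs per receiver, the optimal rate per sender is $\max\{m_0-m_1-m_2,\,(2m_0-m_1-m_4)/2\}$ whenever this value is positive. It can exceed the earlier rate by an unbounded factor.
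\end{abstract}

\section{Introduction}
The users of a large network seldom know where their packets go, and so they need codes whose secrecy does not depend on the details of the network. Secure network coding was introduced by Cai and Yeung \cite{CY}. For linear networks, the paper \cite{SK} gave a code that is secret against every eavesdropper of bounded rank, and the paper \cite{Jaggi} gave codes that correct injected noise of bounded rank. Suppose that the channel from the sender to the receiver has rank $m_0$, the noise has rank $m_1$, and the eavesdropper's observation has rank $m_2$. The paper \cite{Yao} showed that the rate $m_0-m_1-m_2$ is achievable and is optimal for a single sender. Hayashi and Cai \cite{HC} obtained this rate with secrecy against active attacks. Later studies treated adversaries who overwrite edges \cite{LBJZ} or control nodes \cite{SL}.

The paper \cite[Section VI]{HC} also considered a multiple multicast network, in which each of several senders serves its own receivers. Because the network is imperfect, part of each signal reaches the wrong receivers. We call this crosstalk. For each sender, that paper regards the incoming crosstalk as injected noise and the receivers of the other senders as eavesdroppers, and so obtains the rate $m_0-m_1-m_2$ again. To our knowledge, neither a better code nor a converse has been given for this model. The multiple multicast capacity regions in \cite{CH} concern known relay networks whose nodes can be designed.

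The single-sender converse suggests that this rate is optimal. However, it does not apply, because each eavesdropper is now a receiver who also hears an honest sender. That sender can hide the other messages by transmitting noise. Deliberate noise is a familiar tool in wireless secrecy \cite{GN,TY}. For interference channels, the papers \cite{XU1,XU2} align it by using the channel coefficients, and the paper \cite{MT} places it by using the pattern of connections. In our setting, both of these are unknown, and any sender may leak to any receiver.

The purpose of this paper is to determine the gain that remains available. We let each sender fill a subspace of the time axis with noise, and choose these subspaces in general position. A receiver must project out the noise of its own sender, and the noise of every other sender survives this projection. We obtain three results.

First, suppose that decoding must be robust, that is, it must withstand every noise of rank $m_1$ that is independent of the sender's input. Then our code attains the whole capacity region, even when the parameters differ among the senders.

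Second, suppose that decoding must withstand only the actual crosstalk. Then the region grows by a total amount that is bounded independently of the number of senders. We determine the region exactly for two classes of networks.

Third, for sufficiently many identical senders, we obtain the optimal rate in closed form without robustness, provided that our code has positive rate. All our converses hold for non-linear stochastic codes and under weak secrecy.

For example, let $m_1=m_2=c$, and let each receiver have $m_0$ outputs. When $m_0=2c$, the code of \cite{HC} has rate zero, while the optimal common rate is $c/2$. When $m_0=2c+1$, the two rates are $1$ and $(c+1)/2$. These values hold for every number $a\ge2$ of senders.

The rest of this paper is arranged as follows. Section \ref{S2} formulates the problem. Section \ref{S3} derives the capacity region with robustness, and Section \ref{S4} removes robustness. Section \ref{S5} applies the results to identical senders. Section \ref{S6} concludes the paper. The Appendix constructs the decoder.

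\section{Multiple multicast network with crosstalk}\label{S2}
We use the model of \cite[Section VI]{HC}. There are $a\ge2$ senders, and the network is linear over $\FF_q$ and is used $n$ times. Sender $i$ inputs $X_i\in\FF_q^{m_{3,i}\times n}$. A receiver of Sender $k$ observes
\begin{align}
Y=\sum_{i=1}^a K_iX_i,\qquad K_i\in\FF_q^{m_{4,k}\times m_{3,i}}. \label{model}
\end{align}
The matrices $K_i$ depend on the receiver, stay fixed during the $n$ transmissions, and are unknown to the encoders and decoders. We call the tuple $(K_1,\ldots,K_a)$, and also the output $Y$, {\it $k$-admissible} when
\begin{align}
\rank K_k\ge m_{0,k},\qquad
\rank\,[K_i]_{i\ne k}\le m_{1,k},\qquad
\rank K_i\le m_{2,i}\quad(i\ne k). \label{adm}
\end{align}
Here $[K_i]_{i\neq k}$ is the horizontal concatenation. The code must work for every admissible tuple, so the number of receivers of each sender plays no role.

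The parameters in Table \ref{T1} are public. Throughout, we assume
\[
1\le m_{1,i}<m_{0,i}\le\min\{m_{3,i},m_{4,i}\},\qquad m_{2,i}\ge1 .
\]
Logarithms have base $q$, and $x^+:=\max\{x,0\}$.

\begin{table}[ht]
\caption{Parameters of the network}\label{T1}
\centering
\begin{tabular}{|c|l|}\hline
$m_{0,i}$ & Lower bound on the rank from Sender $i$ to each of its receivers\\ \hline
$m_{1,i}$ & Upper bound on the rank of the total crosstalk at a receiver of Sender $i$\\ \hline
$m_{2,i}$ & Upper bound on the rank from Sender $i$ to any one other receiver\\ \hline
$m_{3,i}$ & Input dimension of Sender $i$\\ \hline
$m_{4,i}$ & Output dimension of a receiver of Sender $i$\\ \hline
$d_i$ & $m_{0,i}-m_{1,i}$, the guaranteed number of undisturbed dimensions\\ \hline
$e_i$ & $m_{4,i}-m_{0,i}$, the number of spare outputs\\ \hline
\end{tabular}
\end{table}

Sender $i$ has a message $M_i$, uniform on ${\cal M}_i$, and computes $X_i$ from $M_i$ and private random numbers. All messages and private random numbers are independent. The receivers of Sender $k$ use a decoder $\psi_k$. Every sender follows the code, and each receiver knows only its own output.

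A rate vector $\bm R=(R_1,\ldots,R_a)\ge0$ is {\it achievable} when a sequence of codes with $n\to\infty$ satisfies $\liminf\frac1n\log|{\cal M}_i|\ge R_i$ and the following conditions for all $k$ and all $k$-admissible $Y$.
\begin{description}
\item[(C1)] Correctness: $\Pr\{\psi_k(Y)\ne M_k\}\to0$.
\item[(C2)] Secrecy: $\frac1nI(M_i;Y)\to0$ for every $i\neq k$.
\end{description}
We denote the closure of the set of achievable vectors by ${\cal C}$. We also consider a stronger form of (C1).
\begin{description}
\item[(C3)] Robustness: $\max_{K,H,Z}\Pr\{\psi_k(KX_k+HZ)\ne M_k\}\to0$. The maximum is over all $K\in\FF_q^{m_{4,k}\times m_{3,k}}$ of rank at least $m_{0,k}$, all $H\in\FF_q^{m_{4,k}\times m_{1,k}}$, and all fixed $Z\in\FF_q^{m_{1,k}\times n}$.
\end{description}
The crosstalk in \eqref{model} has the form $HZ$ with $Z$ independent of $(M_k,X_k)$. Hence (C3) implies (C1). We denote the region under (C2) and (C3) by ${\cal C}_{\rm rob}$. The code of \cite{HC} satisfies both conditions with $R_i=(m_{0,i}-m_{1,i}-m_{2,i})^+$.

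\section{Capacity region with secrecy and robustness}\label{S3}
For $i\ne k$ and $\bm\lambda\in[0,1]^a$, we define
\begin{align}
s_{ik}&:=\min\{d_i,m_{2,i},m_{1,k}\},\qquad u_{ik}:=(s_{ik}-e_k)^+,\\
f_{ik}(\bm\lambda)&:=(d_i-s_{ik})\lambda_i+u_{ik}\min\{\lambda_i,1-\lambda_k\},\\
{\cal R}&:=\bigcup_{\bm\lambda\in[0,1]^a}\{\bm R\ge0\mid R_i\le f_{ik}(\bm\lambda)\hbox{ for all }i\ne k\}.
\end{align}
Of the $d_i$ dimensions that carry the data of Sender $i$, at most $s_{ik}$ leak to a receiver of Sender $k$. If that many leak, at least $u_{ik}$ of them overlap the signal of Sender $k$. The number $1-\lambda_k$ will be the fraction of the block that Sender $k$ spends on noise. Each $f_{ik}$ is concave and piecewise linear, so ${\cal R}$ is a convex polytope. It is also closed under decreasing coordinates toward zero.

\begin{theorem}\label{Th1}
In the model of Section \ref{S2}, we have ${\cal C}_{\rm rob}={\cal R}$. Moreover, every point of ${\cal R}$ is approached by codes that satisfy (C3) and
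\begin{align}
I\big((M_i)_{i\ne k};\,Y,M_k\big)=0 \label{perfect}
\end{align}
for all $k$ and all $k$-admissible $Y$.
\end{theorem}

The choice $\bm\lambda=(1,\ldots,1)$ gives at least the rates of \cite{HC}. To see where the improvement comes from, consider $\lambda_i=1/2$ and $e_i=0$ for all $i$. We work over an extension field with distinct elements $\theta_1,\ldots,\theta_a$. Sender $i$ first transmits a uniform vector $W_i$ and then transmits $C_i+\theta_iW_i$, where $C_i$ is its codeword. From its two outputs, a receiver of Sender $k$ computes
\begin{align}
Y^{(2)}-\theta_kY^{(1)}=K_kC_k+\sum_{i\ne k}K_i\big(C_i+(\theta_i-\theta_k)W_i\big). \label{two}
\end{align}
Its own codeword is disturbed only by noise of rank at most $m_{1,k}$, and every other codeword is covered by a one-time pad. The output $Y^{(1)}$ adds no information, because $K_kW_k$ is uniform and $W_k$ does not occur in \eqref{two}. Hence every sender obtains the rate $d_i/2$, whatever the leakage ranks are.

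\subsection{Direct part}
We fix a rational vector $\bm\lambda$ with $\lambda_i=N_i/N$. We put $n=wN$ and $\FF:=\FF_{q^w}$, and let $w\to\infty$. Grouping $w$ symbols into one element of $\FF$, we regard \eqref{model} as an equation between matrices over $\FF$ with $N$ columns.

Following \cite{SK}, let $G_i$ be the $m_{3,i}\times d_i$ Moore matrix $(\beta_j^{q^{l-1}})_{j,l}$, where the $\beta_j\in\FF$ are linearly independent over $\FF_q$. For a matrix $A$ over $\FF_q$, the product $AG_i$ is the Moore matrix of the elements $\sum_jA_{rj}\beta_j$. A square Moore matrix of $\FF_q$-independent elements is invertible. Hence
\begin{align}
\rank A\ge d_i\quad\Longrightarrow\quad AG_i\hbox{ is injective.} \label{moore}
\end{align}
We prepare the following lemma, whose proof is in the Appendix.

\begin{lemma}\label{L1}
Let $\pi:\FF^{d_k\times N_k}\to\FF^{\kappa}$ be linear and surjective, with $\kappa\ge1$. Identify $\FF^\kappa$ with a product ${\cal M}\times{\cal T}$, where $|{\cal T}|=q^{\lceil\sqrt w\rceil}$. For large $w$, there are a function $\chi:{\cal M}\to{\cal T}$ and a decoder with the following property. If $M$ is uniform on ${\cal M}$ and $U$ is uniform on $\pi^{-1}(M,\chi(M))$, the decoder recovers $M$ from $KG_kU+HZ$ with error probability $O(1/|{\cal T}|)$. The bound is uniform over $K,H$ as in (C3) and over $Z\in\FF^{m_{1,k}\times N_k}$.
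\end{lemma}

\begin{proof}[Proof of the direct part of Theorem \ref{Th1}]
Define the integers $\kappa_i:=N\min_{k\ne i}f_{ik}(\bm\lambda)$. By continuity, it suffices to achieve the rates $\kappa_i/N$.

\noindent{\bf Step (1): Noise subspaces.}
We choose $\sum_iN_i$ distinct columns of the form $(1,\theta,\ldots,\theta^{N-1})^T$, indexed by distinct $\theta\in\FF$, and divide them into matrices $P_i\in\FF^{N\times N_i}$. (For $N=1$ we simply repeat the column $1$.) Then $\rank P_i=N_i$ and $\rank[P_i\ P_k]=\min\{N,N_i+N_k\}$. Let $S_i$ be the space of row vectors $x$ with $xP_i=0$. We have
\begin{align}
\dim S_i=N-N_i,\qquad \dim(S_i+S_k)-\dim S_i=\min\{N_i,N-N_k\}. \label{generic}
\end{align}
Choose $Q_i$ with $Q_iP_i=I$. Sender $i$ transmits
\begin{align}
X_i=G_iU_iQ_i+W_i .
\end{align}
The matrix $U_i\in\FF^{d_i\times N_i}$ is specified in Step (3). The rows of $W_i$ are uniform on $S_i$, independently of each other and of everything else.

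\noindent{\bf Step (2): Dimension of the leakage.}
We write $V\otimes S$ for the space of matrices with columns in $V$ and rows in $S$. Fix a $k$-admissible tuple. For $i\ne k$, define the linear map
\begin{align}
\Lambda_i(U):=K_iG_iUQ_i \bmod\big(\im K_i\otimes S_i+\im K_k\otimes S_k\big).
\end{align}
The total noise $\sum_jK_jW_j$ is uniform on $\sum_j\im K_j\otimes S_j$. Hence the conditional distribution of $Y$ given all pairs $(M_j,U_j)$ depends only on $U_k$ and $(\Lambda_i(U_i))_{i\ne k}$.

Put $V:=\im K_iG_i$, $v:=\dim V$ and $V_0:=V\cap\im K_k$. Condition \eqref{adm} gives $v\le s_{ik}$. Since $\im K_k$ has codimension at most $e_k$, we have $\dim V_0\ge(v-e_k)^+$. The matrix $K_iG_iUQ_i$ lies in $V\otimes\FF^N$, and it is reduced modulo a space that contains $V\otimes S_i+V_0\otimes S_k$. By \eqref{generic},
\begin{align}
\rank\Lambda_i\le vN_i-(v-e_k)^+\min\{N_i,N-N_k\}.
\end{align}
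The right-hand side is non-decreasing in $v$. Substituting $v=s_{ik}$, we obtain
\begin{align}
\dim\Ker\Lambda_i=d_iN_i-\rank\Lambda_i\ge Nf_{ik}(\bm\lambda)\ge\kappa_i. \label{ker}
\end{align}

\noindent{\bf Step (3): Secrecy.}
We use coset coding \cite{OW}. By \eqref{ker}, a uniformly random linear map $\pi_i:\FF^{d_i\times N_i}\to\FF^{\kappa_i}$ fails to map $\Ker\Lambda_i$ onto $\FF^{\kappa_i}$ with probability at most $\kappa_i/|\FF|$. The number of admissible tuples does not depend on $w$. Hence, for large $w$, we can fix one $\pi_i$ that is surjective on $\Ker\Lambda_i$ for all $k\ne i$ and all $k$-admissible tuples.

If $\kappa_i\ge1$, we take ${\cal M}_i$ and $\chi_i$ from Lemma \ref{L1}, and Sender $i$ chooses $U_i$ uniformly from $\pi_i^{-1}(M_i,\chi_i(M_i))$. If $\kappa_i=0$, it has no message and sets $U_i=0$, but it still transmits $W_i$. In both cases its rate tends to $\kappa_i/N$.

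Any two fibers of $\pi_i$ are translates of each other by an element of $\Ker\Lambda_i$. Thus $\Lambda_i(U_i)$ is independent of $M_i$. The senders are independent, so $(M_i)_{i\ne k}$ is independent of $\big(M_k,U_k,(\Lambda_i(U_i))_{i\neq k}\big)$. Together with Step (2), this proves \eqref{perfect}.

\noindent{\bf Step (4): Robustness.}
A receiver of Sender $k$ computes $(KX_k+HZ)P_k=KG_kU_k+H(ZP_k)$ and applies the decoder of Lemma \ref{L1}. This proves (C3).
\end{proof}

\subsection{Converse part}
We fix a sequence of codes that achieves $\bm R$ under (C1) and (C2). Robustness is not assumed until the end of this subsection.

There are finitely many collections of messages and $\FF_q$-linear combinations of input rows, and each has entropy $O(n)$. Passing to a subsequence, we assume that all these entropies divided by $n$ converge. We write $\sH$ and $\sI$ for the limits of the normalized entropy and mutual information. They obey the usual identities and inequalities. By Fano's inequality and (C2), every $k$-admissible $Y$ satisfies
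\begin{align}
\sH(M_k|Y)=0,\qquad R_k\le\sI(M_k;Y),\qquad \sI(M_i;Y)=0\quad(i\ne k). \label{basic}
\end{align}

We use only the first $m_{0,i}$ rows of $X_i$. For a list $T$ of distinct elements of $\{1,\ldots,m_{0,i}\}$, let $X_i[T]$ be the matrix of the corresponding rows, and let $\bar T$ list the remaining elements. The symbol $\EE$ denotes an average over choices of lists or of senders. These choices only select channel matrices and do not affect the code. Averaging over all lists of length $v$, we define
\begin{align}
h_i(v):=\EE\,\sH(X_i[T]),\qquad g_i(v):=\EE\,\sH(X_i[T]\,|M_i),\qquad J_i(v):=h_i(v)-g_i(v).
\end{align}
Thus $J_i(v)=\EE\,\sI(M_i;X_i[T])$.

The increment $h_i(v+1)-h_i(v)$ is the average entropy of one row given $v$ other rows. Hence it lies in $[0,1]$ and is non-increasing in $v$, as in Han's inequality \cite{Han}. The same holds for $g_i$. Let
\begin{align}
\mu_i:=\frac{g_i(m_{0,i})-g_i(d_i)}{m_{1,i}}
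\end{align}
be the mean of the last $m_{1,i}$ increments of $g_i$. For an arbitrary code, it plays the role of the fraction spent on noise. Concavity gives
\begin{align}
g_i(v)-g_i(v-1)&\ge\mu_i &&(1\le v\le d_i), \label{cost}\\
g_i(m_{0,i})-g_i(m_{0,i}-v)&\le v\mu_i &&(0\le v\le m_{1,i}). \label{benefit}
\end{align}
Inequality \eqref{cost} measures what this noise costs Sender $i$, and \eqref{benefit} limits how much it can hide for the others.

\begin{lemma}\label{L2}
For $i\ne k$, put $s=s_{ik}$, $u=u_{ik}$ and $\eta=h_i(s)/s$. Then $0\le\mu_i\le\eta\le1$ and
\begin{align}
J_i(d_i)\le(d_i-s)(\eta-\mu_i)+u\min\{\eta-\mu_i,\,\mu_k\}. \label{key}
\end{align}
In particular, $(J_1(d_1),\ldots,J_a(d_a))\in{\cal R}$.
\end{lemma}

\begin{proof}
Since $1\le s\le d_i$, inequality \eqref{cost} gives $\mu_i\le g_i(s)/s\le\eta\le 1$.

Let $T$ be a list of $v\le s$ rows of Sender $i$, and let $B$ be a list of $(v-e_k)^+$ rows of Sender $k$. Split $T$ into $T'$ and $T''$ with $|T'|=|B|$, so that $|T''|\le e_k$. After padding with zero rows, the output
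\[
Y=\big(X_k[\bar B],\ X_k[B]+X_i[T'],\ X_i[T'']\big)
\]
is $k$-admissible. The pair $(Y,X_k[B])$ determines $X_i[T]$. Hence \eqref{basic} gives
\begin{align*}
\sI(M_i;X_i[T])&\le\sI(M_i;Y)+\sH(M_k|Y)+\sH(X_k[B]\,|\,Y,M_k)\\
&\le\sH(X_k[B]\,|\,X_k[\bar B],M_k).
\end{align*}
We average over $T$ and $B$ and apply \eqref{benefit}. This yields $J_i(v)\le(v-e_k)^+\mu_k$. In particular,
\begin{align}
J_i(s)\le u\mu_k,\qquad J_i(s-u)=0. \label{J1}
\end{align}

The concavity of $h_i$ and $h_i(0)=0$ give $h_i(s)-h_i(s-u)\le u\eta$ and $h_i(d_i)-h_i(s)\le(d_i-s)\eta$. With \eqref{cost}, we obtain
\begin{align}
J_i(s)-J_i(s-u)\le u(\eta-\mu_i),\qquad J_i(d_i)-J_i(s)\le(d_i-s)(\eta-\mu_i). \label{J2}
\end{align}
Relations \eqref{J1} and \eqref{J2} imply \eqref{key}. Finally, put $\lambda_j:=1-\mu_j$ for every $j$. Since $\eta\le1$, inequality \eqref{key} gives $J_i(d_i)\le f_{ik}(\bm\lambda)$ for all $i\neq k$.
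\end{proof}

\begin{proof}[Proof of the converse part of Theorem \ref{Th1}]
Assume (C3), and let $D$ be a list of $d_k$ rows of Sender $k$. By averaging over $Z$, the decoder succeeds when independent uniform noise is added to the $m_{1,k}$ rows in $\bar D$. Those rows then carry no information, so $R_k\le\sI(M_k;X_k[D])$. Averaging over $D$ gives $R_k\le J_k(d_k)$. Lemma \ref{L2} now shows $\bm R\in{\cal R}$.
\end{proof}

\begin{remark}[Role of the assumptions]
Our secrecy relies on two features of the model: every sender transmits its noise, and receivers do not collude. Two colluding receivers of one sender may cancel its noise by subtracting their outputs. Also, the noise in (C3) does not depend on the input. The code of \cite{HC} has guarantees beyond the present model. It stays secret whatever the other senders do, and it tolerates noise that depends on the wiretapped symbols. We do not claim these properties for our code.
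\end{remark}

\begin{remark}[Relation to existing methods]
The use of two time slots with pairwise independent directions, as in \eqref{two}, is known from topological interference management \cite{Jafar}, whose version with confidential messages is studied in \cite{MT}. There the directions are assigned from a known pattern of connections. Here they carry noise, and the same assignment works for every pattern. The idea of comparing the benefit of jamming with its cost appears in the converses of \cite{XU1}, for known Gaussian channels. Lemma \ref{L2} makes this comparison for unknown matrices, through the concavity of $g_i$.
\end{remark}

\section{Capacity region with secrecy alone}\label{S4}
We now drop (C3) and study ${\cal C}$, which is the problem posed in \cite[Section VI]{HC}. The disturbed rows may now be useful, for example because some senders keep silent. The next theorem shows that the resulting gain has to be shared among all senders.

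\begin{theorem}\label{Th2}
Let $c:=\max_im_{1,i}$. For every $\bm R\in{\cal C}$, there is $\bm R'\in{\cal R}$ with $\bm R'\le\bm R$ and
\begin{align}
\sum_{i=1}^a(R_i-R_i')\le c^2 .
\end{align}
\end{theorem}

When one number bounds both the crosstalk and the leakage, we can determine ${\cal C}$ at both extremes of the number of spare outputs.

\begin{theorem}\label{Th3}
Assume that $m_{1,i}=m_{2,i}=c$ and $m_{0,i}\ge2c$ for all $i$.
\begin{description}
\item[(i)] If $e_i=0$ for all $i$, then ${\cal C}={\cal R}$.
\item[(ii)] If $e_i\ge c$ for all $i$, then ${\cal C}$ consists of the vectors $\bm R\ge0$ for which some probability vector $(\tau_0,\ldots,\tau_a)$ satisfies
\begin{align}
R_k\le\tau_0(m_{0,k}-2c)+\tau_k(m_{0,k}-c)\qquad(1\le k\le a). \label{ts}
\end{align}
\end{description}
\end{theorem}

For the proofs, we keep the notation of the converse part of Section \ref{S3} and prepare two lemmas.

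\begin{lemma}\label{L3}
Let $V_1,\ldots,V_r$ each consist of $v$ input rows, taken from $r$ different senders, and let $\Sigma=\sum_jV_j$. For every $l$,
\begin{align}
\sum_j\sI(V_j;\Sigma)\le\sH(V_l)+\sum_{j\ne l}\sI(V_j;\Sigma)\le v.
\end{align}
\end{lemma}
\begin{proof}
The first inequality follows from $\sI(V_l;\Sigma)\le\sH(V_l)$. By independence,
\[
\sum_{j\ne l}\sI(V_j;\Sigma)\le\sI((V_j)_{j\ne l};\Sigma)=\sH(\Sigma)-\sH(V_l).
\]
Since $\sH(\Sigma)\le v$, the second inequality follows.
\end{proof}

\begin{lemma}\label{L4}
Divide the $m_{0,k}$ rows of Sender $k$ into lists $D,B_1,\ldots,B_t$ with $|D|=d_k$. Let $\Gamma_1,\ldots,\Gamma_t$ be disjoint sets of other senders. For $i\in\Gamma_l$, let $T_i$ be a list of rows of Sender $i$ with $|T_i|=|B_l|\le m_{2,i}$. Put $\Sigma_l:=X_k[B_l]+\sum_{i\in\Gamma_l}X_i[T_i]$. Then
\begin{align}
R_k\le\sI(M_k;X_k[D])+\sum_{l=1}^t\sI(X_k[B_l];\Sigma_l).
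\end{align}
\end{lemma}
\begin{proof}
The output $(X_k[D],\Sigma_1,\ldots,\Sigma_t)$, padded with zero rows, is $k$-admissible. By \eqref{basic} and the chain rule,
\[
R_k\le\sI(M_k;X_k[D])+\sI(M_k,X_k;\Sigma_1,\ldots,\Sigma_t).
\]
The sets $\Gamma_l$ are disjoint, so the $\Sigma_l$ are conditionally independent given $(M_k,X_k)$. Hence the last term is at most $\sum_l\sI(M_k,X_k;\Sigma_l)=\sum_l\sI(X_k[B_l];\Sigma_l)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th2}]
Since ${\cal R}$ is compact, we may assume that $\bm R$ is achievable. We order the $m_{0,i}$ rows of each sender at random. Let $x_{i,l}$ be the $l$-th row of Sender $i$ for $l\le m_{1,i}$, and put $x_{i,l}:=0$ for $m_{1,i}<l\le c$. Independently, we put each sender into one of the groups $\Gamma_1,\ldots,\Gamma_c$ uniformly at random. Write $\Sigma_l(\Gamma):=\sum_{i\in\Gamma}x_{i,l}$.

We apply Lemma \ref{L4} with the single rows $x_{k,1},\ldots,x_{k,m_{1,k}}$ and the groups $\Gamma_l\setminus\{k\}$, omitting the senders with $m_{1,i}<l$. Averaging gives $R_k\le J_k(d_k)+\delta_k$, where
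\[
\delta_k:=\sum_{l=1}^c\EE\,\sI\big(x_{k,l};\Sigma_l(\Gamma_l\cup\{k\})\big).
\]
The event $k\in\Gamma_l$ has probability $1/c$ and is independent of $\Gamma_l\cup\{k\}$ and of the orderings. Hence Lemma \ref{L3} gives
\[
\sum_k\delta_k=c\sum_{l=1}^c\EE\sum_{k\in\Gamma_l}\sI\big(x_{k,l};\Sigma_l(\Gamma_l)\big)\le c^2 .
\]
By Lemma \ref{L2}, the vector with entries $R_k':=\min\{R_k,J_k(d_k)\}$ lies in ${\cal R}$. It satisfies $R_k-R_k'\le\delta_k$, as required.
\end{proof}

\begin{remark}
The order $c^2$ cannot be reduced. Give every sender the parameters $(m_0,m_1,m_2,m_4)=(c+1,c,1,c+2)$, so that ${\cal R}=\{0\}$. Suppose that $r=\lceil c/2\rceil\le a$ senders transmit and the others keep silent. The crosstalk then has rank at most $r-1$, and the code of \cite{HC} gives the total rate $r(c+1-r)\ge c^2/4$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{Th3}]
Here $d_k\ge c$ and $s_{ik}=c$. Let $\bm R$ be achievable. For each sender, we choose a random list $T_i$ of $c$ rows, and put $\Sigma:=\sum_iX_i[T_i]$. Define
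\[
\eta_k:=\frac{h_k(c)}c,\qquad \tau_k:=\frac1c\,\EE\,\sI(X_k[T_k];\Sigma),\qquad\tau_0:=1-\sum_{k=1}^a\tau_k .
\]
Lemmas \ref{L3} and \ref{L4} give
\begin{align}
\tau_0\ge0,\qquad \eta_k\le\tau_0+\tau_k,\qquad R_k\le J_k(d_k)+c\tau_k. \label{tau}
\end{align}

\noindent{\bf Case (ii).}
We have $u_{ik}=0$, so Lemma \ref{L2} gives $J_k(d_k)\le(d_k-c)\eta_k$. Then \eqref{tau} implies \eqref{ts}. Conversely, the code of \cite{HC} achieves $m_{0,k}-2c$ for all senders simultaneously. It also achieves $m_{0,k}-c$ for Sender $k$ when the others keep silent. Time sharing gives \eqref{ts}.

\noindent{\bf Case (i).}
By Theorem \ref{Th1}, it suffices to show $\bm R\in{\cal R}$. We have $u_{ik}=c$. Put $y_k:=\tau_0-\mu_k$. For every $i\ne k$, Lemma \ref{L2} and \eqref{tau} give
\begin{align}
R_k\le(d_k-c)(\eta_k-\mu_k)+c\mu_i+c\tau_k\le(d_k-c)y_k+c\mu_i+d_k\tau_k. \label{B}
\end{align}

For a second bound, note that $(X_j[\bar T_j],\Sigma)$ is $j$-admissible for every $j$. Taking $j\ne k$ in \eqref{basic}, we find $\sI(M_k;\Sigma)=0$. Taking $j=k$, we then obtain
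\[
R_k\le\sI(M_k;X_k[\bar T_k]\,|\,\Sigma)\le\sH(X_k[\bar T_k])-\sH(X_k[\bar T_k]\,|\,X_k[T_k],M_k).
\]
In the second step, we conditioned further on $X_k[T_k]$ and used that $\Sigma-X_k[T_k]$ is independent of $(M_k,X_k)$. The average of the first term is $h_k(d_k)\le d_k\eta_k$. The average of the subtracted term is $g_k(m_{0,k})-g_k(c)$, which is at least $d_k\mu_k$ by \eqref{cost} and the definition of $\mu_k$. Hence
\begin{align}
R_k\le d_k(\eta_k-\mu_k)\le d_ky_k+d_k\tau_k. \label{A}
\end{align}

Combining \eqref{B} and \eqref{A}, we obtain
\begin{align}
(R_k-d_k\tau_k)^+\le(d_k-c)y_k^++c\min\{y_k^+,\mu_i\}\qquad(i\ne k). \label{AB}
\end{align}
Choose $\lambda_k\in[0,1]$ with $y_k^+=\tau_0\lambda_k$. Then $\tau_0(1-\lambda_i)=\min\{\mu_i,\tau_0\}$. Since $y_k^+\le\tau_0$, the right-hand side of \eqref{AB} equals $\tau_0f_{ki}(\bm\lambda)$. Therefore
\[
\bm R\le\tau_0\bm R'+\sum_k\tau_kd_k\bm1_k
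\]
for some $\bm R'\in{\cal R}$, where $\bm1_k$ is the $k$-th unit vector. The choice $\bm\lambda=\bm1_k$ shows that $d_k\bm1_k\in{\cal R}$. Since ${\cal R}$ is convex, we conclude that $\bm R\in{\cal R}$.
\end{proof}

\section{Application to identical senders}\label{S5}
In this section, all senders have the same parameters $m_0,\ldots,m_4$, and we omit the indices of $d,e,s,u$. The leakage from one sender is part of the total crosstalk at a receiver, so we may assume $m_2\le m_1$. Let $C_a$ be the maximum of $\frac1a\sum_iR_i$ over ${\cal C}$. We define
\begin{align}
C_*:=\max\Big\{m_0-m_1-m_2,\ \frac{2m_0-m_1-m_4}2,\ 0\Big\},\qquad t:=\Big\lceil\frac{m_1}s\Big\rceil ,
\end{align}
where $s=\min\{m_0-m_1,m_2\}$.

\begin{theorem}\label{Th4}
For identical senders with $m_2\le m_1$, all senders can achieve the rate $C_*$ simultaneously. If $a>t$, then
\begin{align}
C_*\le C_a\le\max\Big\{C_*,\ \frac{ts}{\lfloor(a-1)/t\rfloor}\Big\}. \label{sym}
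\end{align}
In particular, if $C_*>0$, then $C_a=C_*$ for all $a\ge1+t\lceil ts/C_*\rceil$, and hence for all $a>4m_1^2$.
\end{theorem}

\begin{proof}
The function $f(\lambda):=(d-s)\lambda+u\min\{\lambda,1-\lambda\}$ takes its maximum on $[0,1]$ at $\lambda=1$ or $\lambda=1/2$. We have $f(1)=(m_0-m_1-m_2)^+$. If $e\le s$, then $f(1/2)=(d-e)/2=(2m_0-m_1-m_4)/2$. If $e>s$, both $f(1/2)$ and $(d-e)/2$ are at most $f(1)$. Thus $\max f=C_*$, and Theorem \ref{Th1} gives the achievability.

For the converse, let $\eta$ and $\mu$ be the means of $h_i(s)/s$ and $\mu_i$ over the senders, so that $0\le\mu\le\eta\le1$. We average \eqref{key} over all pairs $i\ne k$. The concavity of the minimum gives
\begin{align}
\frac1a\sum_iJ_i(d)\le(d-s)(\eta-\mu)+u\min\{\eta-\mu,\mu\}\le\eta C_* . \label{avg}
\end{align}
The last step holds because the middle expression is $\eta f(1-\mu/\eta)$ for $\eta>0$ and is zero for $\eta=0$.

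Put $p:=\lfloor(a-1)/t\rfloor$. Choose $p+1$ distinct senders at random, and from each of them a random list of $s$ rows. Call the resulting matrices $V_0,\ldots,V_p$, and put $\delta:=\EE\,\sI(V_0;V_0+\cdots+V_p)$. By symmetry, Lemma \ref{L3} gives
\begin{align}
s\eta+p\delta\le s. \label{delta}
\end{align}

Now choose $k$ at random and order its rows at random. Let $D$ be the first $d$ rows, and cut the other $m_1$ rows into $t$ lists of length at most $s$. We apply Lemma \ref{L4} with $t$ random disjoint groups of $p$ other senders and with random lists $T_i$. A list of length $s$ contributes $\delta$ on average. A shorter list contributes at most $\delta$, since deleting rows cannot increase mutual information. Using \eqref{avg} and \eqref{delta}, we obtain
\[
\frac1a\sum_kR_k\le\eta C_*+t\delta\le\eta C_*+(1-\eta)\frac{ts}p ,
\]
which proves \eqref{sym}.

If $C_*>0$ and $a\ge1+t\lceil ts/C_*\rceil$, then $ts/p\le C_*$. Finally, a positive $C_*$ is at least $1/2$, while $t\le m_1$ and $ts<2m_1$. Hence $t\lceil ts/C_*\rceil<4m_1^2$.
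\end{proof}

Consequently, when the rate $m_0-m_1-m_2$ of \cite{HC} is positive and $a>4m_1^2$, that rate is optimal if and only if
\begin{align}
m_4\ge m_1+2m_2 .
\end{align}
Below this threshold, the optimal rate does not depend on the leakage rank $m_2$. Table \ref{T2} lists examples. Its entries for $a\ge2$ follow from Theorem \ref{Th3}(i), because symmetry and concavity show that the mean rate on ${\cal R}$ is at most $\max f=C_*$. The other entries follow from Theorem \ref{Th4}.

\begin{table}[ht]
\caption{Rate per sender for identical senders}\label{T2}
\centering
\begin{tabular}{|c|c|c|c|}\hline
$(m_0,m_1,m_2,m_4)$ & Rate of \cite{HC} & Optimal rate $C_a$ & Proved for\\ \hline
$(2c,c,c,2c)$ & $0$ & $c/2$ & $a\ge2$\\ \hline
$(2c+1,c,c,2c+1)$ & $1$ & $(c+1)/2$ & $a\ge2$\\ \hline
$(4,2,2,5)$ & $0$ & $1/2$ & $a\ge5$\\ \hline
$(5,2,2,6)$ & $1$ & $1$ & $a\ge3$\\ \hline
$(4,3,3,4)$ & $0$ & $1/2$ & $a\ge19$\\ \hline
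\end{tabular}
\end{table}

\section{Conclusion}\label{S6}
We have studied secure multiple multicast over a linear network whose crosstalk is known only through its ranks, with honest senders and non-colluding receivers. Treating the crosstalk as an attack can lose an unbounded factor in rate, because a sender can protect the other messages by jamming its own receivers. Under robustness against input-independent noise, this method attains the capacity region (Theorem \ref{Th1}). Without robustness, it is optimal up to a total gap that does not grow with the number of senders (Theorem \ref{Th2}). It also attains the exact region in Theorem \ref{Th3}(i), and the exact sum rate for sufficiently many identical senders when $C_*>0$ (Theorem \ref{Th4}).

We have not determined the exact region without robustness for all parameters. Two senders with $m_0=m_4=3$ and $m_1=m_2=2$ form a small open case. The capacity with colluding receivers is another open problem.

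\appendix[Proof of Lemma \ref{L1}]
The function $\chi$ serves as a keyless check, in the manner of algebraic manipulation detection codes \cite{AMD}. We write $z_m:=(m,\chi(m))$.

\noindent{\bf Step (1): Decoder.}
Let $\tilde Y=KG_kU+HZ$. The decoder lists all messages $m'$ for which there are $U'\in\pi^{-1}(z_{m'})$ and a pair $(K',H')$ as in (C3) such that all columns of $\tilde Y-K'G_kU'$ lie in the $\FF$-span of the columns of $H'$. It outputs any listed message. The true message is always listed. The number of pairs $(K',H')$ does not depend on $w$. Hence it suffices to bound by $2/|{\cal T}|$ the probability that a given pair lists a wrong message.

\noindent{\bf Step (2): Error probability for one pair.}
Fix $K,H,Z,K',H'$, and let $\Pi$ be a matrix over $\FF_q$ whose kernel is $\im H'$. The decoder's condition on $U'$ is
\begin{align}
\Pi KG_kU+\Pi HZ=\Pi K'G_kU'. \label{rel}
\end{align}
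Both $\Pi K$ and $\Pi K'$ have rank at least $m_{0,k}-m_{1,k}=d_k$. By \eqref{moore}, each $U$ satisfies \eqref{rel} with at most one $U'$, and each $U'$ satisfies it with at most one $U$.

Let $\rho(z,z')$ be the number of solutions $(U,U')$ with $\pi(U)=z$ and $\pi(U')=z'$, divided by $|\Ker\pi|$. Every row sum and every column sum of $\rho$ is at most one. The probability that $(K',H')$ lists a wrong message is
\begin{align}
\varepsilon(\chi)=\frac1{|{\cal M}|}\sum_{m\ne m'}\rho(z_m,z_{m'}).
\end{align}

\noindent{\bf Step (3): Choice of $\chi$.}
Choose the values $\chi(m)$ independently and uniformly. The entries of $\rho$ sum to at most $|{\cal M}||{\cal T}|$, so the mean of $\varepsilon(\chi)$ is at most $1/|{\cal T}|$. Changing one value of $\chi$ affects only terms from one row and one column of $\rho$, before and after the change. Hence it changes $\varepsilon(\chi)$ by at most $2/|{\cal M}|$.

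McDiarmid's inequality \cite{McD} states that a function of $r$ independent variables, each of which can change it by at most $b$, exceeds its mean by $x$ with probability at most $\exp(-2x^2/(rb^2))$. Therefore
\begin{align}
\Pr\Big\{\varepsilon(\chi)>\frac2{|{\cal T}|}\Big\}\le\exp\Big(-\frac{|{\cal M}|}{2|{\cal T}|^2}\Big)\le\exp\Big(-\frac12q^{w-3\lceil\sqrt w\rceil}\Big).
\end{align}
There are only $q^{O(w)}$ choices of $(K,H,Z,K',H')$. For large $w$, one function $\chi$ thus satisfies $\varepsilon(\chi)\le2/|{\cal T}|$ for all of them. This proves the lemma. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{CY} N. Cai and R. W. Yeung, ``Secure network coding,'' in {\it Proc. IEEE Int. Symp. Inf. Theory}, 2002, p. 323.
\bibitem{SK} D. Silva and F. R. Kschischang, ``Universal secure network coding via rank-metric codes,'' {\it IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{Jaggi} S. Jaggi, M. Langberg, S. Katti, T. Ho, D. Katabi, M. M\'edard, and M. Effros, ``Resilient network coding in the presence of Byzantine adversaries,'' {\it IEEE Trans. Inf. Theory}, vol. 54, 2008.
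\bibitem{Yao} H. Yao, D. Silva, S. Jaggi, and M. Langberg, ``Network codes resilient to jamming and eavesdropping,'' {\it IEEE/ACM Trans. Netw.}, vol. 22, 2014; arXiv:1001.3714.
\bibitem{HC} M. Hayashi and N. Cai, ``Asymptotically secure network code for active attacks and its application to network quantum key distribution,'' arXiv:2003.12225, 2020.
\bibitem{LBJZ} S. Li, R. Bitar, S. Jaggi, and Y. Zhang, ``Network coding with myopic adversaries,'' arXiv:2102.09885, 2021.
\bibitem{SL} R. Sayyari and M. Langberg, ``Secret key-distribution over networks with node-based adversarial errors,'' arXiv:2606.19305, 2026.
\bibitem{CH} N. Cai and M. Hayashi, ``Secure network code for adaptive and active attacks with no-randomness in intermediate nodes,'' {\it IEEE Trans. Inf. Theory}, vol. 66, 2020; arXiv:1712.09035.
\bibitem{GN} S. Goel and R. Negi, ``Guaranteeing secrecy using artificial noise,'' {\it IEEE Trans. Wireless Commun.}, vol. 7, 2008.
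\bibitem{TY} E. Tekin and A. Yener, ``The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming,'' {\it IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{XU1} J. Xie and S. Ulukus, ``Secure degrees of freedom of one-hop wireless networks,'' {\it IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{XU2} J. Xie and S. Ulukus, ``Secure degrees of freedom of $K$-user Gaussian interference channels: A unified view,'' {\it IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{MT} J. de Dieu Mutangana and R. Tandon, ``Topological interference management with confidential messages,'' {\it IEEE Trans. Inf. Theory}, vol. 68, 2022.
\bibitem{OW} L. H. Ozarow and A. D. Wyner, ``Wire-tap channel II,'' {\it AT\&T Bell Lab. Tech. J.}, vol. 63, 1984.
\bibitem{Han} T. S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' {\it Inf. Control}, vol. 36, 1978.
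\bibitem{Jafar} S. A. Jafar, ``Topological interference management through index coding,'' {\it IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{AMD} R. Cramer, Y. Dodis, S. Fehr, C. Padr\'o, and D. Wichs, ``Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors,'' in {\it Proc. EUROCRYPT}, 2008.
\bibitem{McD} C. McDiarmid, ``On the method of bounded differences,'' in {\it Surveys in Combinatorics}, Cambridge Univ. Press, 1989.
\end{thebibliography}

\end{document}
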